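# Honest Inference for Influence in Networked Time Series under Unrestricted Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive models for networked time series separate influence from homophily by restricting how latent traits act, typically by holding their effect constant over time. We construct a confidence interval for the influence parameter that needs no such restriction. It has finite-sample coverage for every graphon and for latent effects that change over time in any way, without moment conditions. It is also short when the data allow. Suppose the random graph-based autoregressive model of Wu and Leng holds, with $N$ nodes, $T\le N$ periods, degrees of order $d$ and nonzero influence. Then the length is of order $\min(d,\sqrt N)/\sqrt{NT}$, and no interval with the same coverage improves on this rate over that model. In dense networks this is the parametric rate. In sparse networks the interval also shrinks under time-varying homophily of low rank, whereas in dense networks one common shock can prevent every valid interval from shrinking. The method rests on one observation: homophily can only add variance at each frequency, while lagged influence must remove variance at some frequency.

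**Key Words:** *Adaptive confidence intervals; Exchangeability; Graphon; Homophily; Network autoregression; Social influence.*

## 1 Introduction

People who are linked in a social network tend to behave alike. They may influence one another, or they may share unobserved traits that create their links and also drive their behaviour. Distinguishing these explanations is a main reason for collecting time series on a network.

Let $A$ be the adjacency matrix of a simple undirected graph on $N$ nodes, with degrees $n_i$. Let $W_{ij}=A_{ij}/n_i$, with a zero row for an isolated node. We observe $A$ and responses $\mathbf Y_0,\dots,\mathbf Y_T\in\mathbb R^N$ satisfying

$$\mathbf Y_t=\alpha\mathbf Y_{t-1}+\beta W\mathbf Y_{t-1}+\mathbf F_t,\qquad 1\le t\le T.\tag{1}$$

Here $\alpha$ measures momentum, $\beta$ measures influence, and the unobserved $F_{i,t}$ collects everything else that acts on node $i$.

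In the random graph-based autoregressive model (RGAM) of Wu and Leng (2023), $F_{i,t}=f(C_i)+\epsilon_{i,t}$. The errors are i.i.d., and the traits $C_i$, in which we include any observed covariates, generate $A$ through a graphon. Differencing removes $f$, so $\beta$ can be estimated without a model for it. However, $f$ must not move. If a news item excites one community for several weeks, the past average of a node's neighbours is a proxy for the omitted shock, and its coefficient no longer measures influence. The results of Shalizi and Thomas (2011) are commonly taken to mean that some restriction of this kind has to be assumed.

We show that it need not be assumed. We keep (1) and the sampling scheme behind the graphon model, and otherwise leave $F_{i,t}$ free.

The idea is easiest to see on the complete graph with $\alpha=0$. Suppose there is no influence, so that the series are i.i.d. given some common shocks. Any two are then nonnegatively correlated, and they remain so after any temporal filter. Hence $\sqrt N$ times their average has at least the idiosyncratic variance at every frequency. Under the RGAM, in contrast, the average is an autoregression with coefficient $\beta$. Its spectrum is the idiosyncratic spectrum multiplied by $|1-\beta e^{\mathrm i\omega}|^{-2}$. The logarithm of this factor integrates to zero, so the factor is below one at some frequency. Homophily cannot produce that deficit. Residuals computed at a wrong value of $\beta$ show a deficit of the same kind, which yields two-sided confidence intervals.

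### 1.1 Literature review

Zhu et al. (2017) introduced network autoregression without latent traits. McFowland and Shalizi (2023) added traits that can be recovered from a specified network model. Wu and Leng (2023) allowed a general graphon and a general constant effect, drawing on Auerbach (2022). Time-varying confounders are usually treated as interactive fixed effects, and validity then requires a bound on the number of factors (Shi and Lee, 2017; Armstrong, Weidner and Zeleneev, 2022).

The work closest in aim to ours is that of Ver Steeg and Galstyan (2013). They derive inequalities that latent homophily must satisfy, assuming that each node follows a Markov chain with constant transition probabilities. Wu and Bhattacharya (2024) distinguish contagion from latent confounding when the two do not occur in the same layer of a graphical model. Clark (2026) gives sensitivity bounds for contagion under latent homophily. To our knowledge, no earlier interval for $\beta$ is valid under unrestricted time-varying homophily and shown to have optimal length.

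Several ingredients are classical.

- Nonnegative correlation in an exchangeable sequence follows from de Finetti's theorem (Aldous, 1985).
- The conservation of log spectrum is Jensen's formula, known in control theory as the waterbed effect (Bode, 1945).
- Nonnegativity of a noise spectrum is used for identification by Anderson and Deistler (1984).
- Graham (2008) identifies social interactions from excess variance, whereas we use deficits.
- We invert tests as in Anderson and Rubin (1949). We require coverage on a large model and measure length on a submodel, as in Cai and Low (2004).

### 1.2 Contributions

Call an interval *honest* if it attains its nominal coverage at every law satisfying Assumption 3.1 below. We make three contributions.

First, we construct an honest interval for $\beta$ (Theorem 1). Its validity follows from a distribution-free inequality for inner products of i.i.d. vectors.

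Second, we determine the shortest length that an honest interval can guarantee over the RGAM. For fixed $\beta\ne0$, its order is

$$\frac{\min(d,\sqrt N)}{\sqrt{NT}}$$

(Theorems 2 and 4). The parametric rate is $\sqrt{d/(NT)}$, so the price of assuming nothing about homophily is the factor $\min\{\sqrt d,\sqrt{N/d}\}$. This factor is bounded in dense networks, which are the setting of Wu and Leng. It peaks at $N^{1/4}$ when $d=\sqrt N$.

Third, we study what happens when homophily does move. The same interval shrinks under low-rank shocks in sparse networks (Theorem 3). With a common shock present, no honest interval is guaranteed to shrink unless $NT/d^2\to\infty$ (Theorem 4).

### 1.3 Notations and organization of the paper

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the matching inner product. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The lag operator is $\mathsf L$. We fix $r\in(0,1)$ and put $\Theta=\{(a,b):|a|+|b|\le r\}$.

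Section 2 defines the interval, Section 3 gives the assumptions, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Inference Method

### 2.1 A distribution-free inequality

For vectors $V_1,\dots,V_n$ in a Euclidean space, let

$$Q=\sum_{j\ne l}\langle V_j,V_l\rangle,\qquad Z=\Big(\sum_{j\ne l}\langle V_j,V_l\rangle^2\Big)^{1/2},\qquad B=\max_j|V_j|^2.$$

**Proposition 1.** *If $V_1,\dots,V_n$ are i.i.d. and $n\ge3$, then for every $\eta\in(0,1)$,*

$$P\big(Q<-12Z/\eta-1200B/\eta^2\big)\le\eta.\tag{2}$$

The term $B$ is necessary. If the $V_j$ are uniform on the vertices of a centred regular simplex of very high dimension, then with high probability all their inner products equal the same negative number.

### 2.2 The confidence interval

Fix a level $\eta$ and positive integers $\ell<T$ and $k_0$. Put $T'=T-\ell$. Assign each node to a group $I$ or $J$ by an independent fair coin. Let $n_j^I$ and $n_j^J$ count the neighbours of node $j$ in the two groups.

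For a candidate $(a,b)\in\Theta$ and each $m=1,\dots,\ell$, define residuals and filtered residuals by

$$\mathbf R_t=\mathbf Y_t-a\mathbf Y_{t-1}-bW\mathbf Y_{t-1},\qquad \mathbf X_t=(1-\mathsf L)^m(1+\mathsf L)^{\ell-m}\mathbf R_t,\quad \ell<t\le T.$$

Each filter contains a difference, and varying $m$ scans the frequencies. Let $X$ be the resulting $N\times T'$ matrix, with rows $X_j$. We form three families $(V_j)_{j\in J}$.

1. *Aggregate test.* Take $V_j=n_j^IX_j$.
2. *Neighbourhood test.* Let $V_j^0$ and $\Psi$ be the matrices whose rows, indexed by $i\in I$, are $A_{ij}n_j^IX_j$ and $n_i^IX_i$. Take $V_j$ to be the projection of $V_j^0$ on the orthogonal complement of $\Psi$.
3. *Deflated test.* Proceed as in 2 with $X\Pi$ in place of $X$. Here $\Pi$ projects off the $k_0$ leading right singular vectors of the submatrix of $X$ with rows in $I$.

In the second family, each pair of series is weighted by its number of common neighbours in $I$. The projection removes what a node's own series predicts about its neighbours.

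Reject $(a,b)$ if the event in (2), with $\eta/(3\ell)$ in place of $\eta$, occurs for some family and some $m$. Reject nothing if $|J|<3$. The interval $\mathrm{CI}$ is the convex hull of all $b$ for which some $(a,b)$ is retained. Its construction uses no estimate of the graphon, the traits or the error variance.

## 3 Theoretical Assumptions

### 3.1 The assumption for coverage

**Assumption 3.1 (Exchangeable homophily).** Equation (1) holds with $(\alpha,\beta)\in\Theta$. There are a common random element $\Omega$ and traits $C_i$, taking values in standard Borel spaces, such that:

(i) given $\Omega$, the vectors $(C_i,F_{i,1},\dots,F_{i,T})$ are i.i.d. over $i$;

(ii) given $\Omega$ and these vectors, the $A_{ij}$, $i<j$, are independent Bernoulli variables with means $g_\Omega(C_i,C_j)$, for a symmetric measurable function $g_\Omega$.

This is the Aldous–Hoover form of an exchangeable population. The initial value $\mathbf Y_0$ is unrestricted, and everything may depend on $N$ and $T$. The assumption allows arbitrary community shocks, trends, serial correlation and tails. Since $C_i$ may contain the whole path of $F_{i,t}$, links may even be selected on future shocks.

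### 3.2 Assumptions for length

The next two assumptions are used only to evaluate length. Let $M$ be a constant.

**Assumption 3.2 (Network).** The $C_i$ are i.i.d., and given them the edges are independent with probabilities $\rho g(C_i,C_j)$. Here $0\le g\le1$, $Eg(x,C_1)\ge1/M$ for every $x$, and $d=N\rho$ lies in $[\log^2N,N]$.

**Assumption 3.3 (Shocks of rank $k$).** We have $(\alpha,\beta)\in\Theta$, and (1) has run since the infinite past with

$$F_{i,t}=f(C_i)+\Lambda(C_i)^\top\lambda_t+\sigma\epsilon_{i,t},\qquad \sigma>0.$$

The $\epsilon_{i,t}$ are i.i.d. with mean zero, variance one and fourth moment at most $M$. The loadings and factors lie in $\mathbb R^k$, with $|\Lambda|\le M$ and $E|\lambda_t|^2\le M\sigma^2$. The three collections $\epsilon$, $\lambda$ and $(A,C)$ are independent.

The case $k=0$ is the RGAM. Neither $f$ nor $g$ needs to be smooth, and the graph needs no spectral gap.

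## 4 Asymptotic Results

### 4.1 Coverage

**Theorem 1.** *Under Assumption 3.1, $P(\beta\in\mathrm{CI})\ge1-\eta$ for all $N$, all $T>\ell$ and all choices of $\ell$ and $k_0$.*

### 4.2 Length

There is an integer $\ell_0$, depending only on $r$, for which the next two theorems hold. In both, $\ell\ge\ell_0$ is fixed, $2\ell\le T\le N$, and $\eta_1>0$ is arbitrary. The constant $C$ and the required size of $N$ depend only on $r,M,\ell,\eta,\eta_1$.

**Theorem 2.** *Let Assumptions 3.2 and 3.3 hold with $k=0$, and put $\varrho=d/\sqrt{NT}$. For large $N$, with probability at least $1-\eta_1$, every $b\in\mathrm{CI}$ satisfies*

$$|b-\beta|\le C\min\Big\{\frac1{\sqrt T},\ \frac{\varrho}{|\beta|+\sqrt\varrho}\Big\}.$$

In particular, the data refute every explanation by homophily alone once $|\beta|$ exceeds a constant times $\min\{T^{-1/2},\varrho^{1/2}\}$. A long panel suffices at every density.

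**Theorem 3.** *Let Assumptions 3.2 and 3.3 hold, with $k_0\ge k\{2+\log N/\log(1/r)\}$. Put $\varrho_1=k_0d^2\log N/T$. For large $N$, with probability at least $1-\eta_1$, every $b\in\mathrm{CI}$ satisfies*

$$|b-\beta|\le\frac{C\varrho_1}{|\beta|+\sqrt{\varrho_1}}.$$

The factors may be strong or weak, and their loadings may be the traits that determine the links. If $k_0$ is too small, or the shocks are not of low rank, the interval may become long, but it keeps its coverage.

### 4.3 Lower bounds

**Theorem 4.** *Let Assumptions 3.2 and 3.3 hold with $g\equiv1$, $f=0$, $\sigma=1$, Gaussian errors, $|\alpha|<r$ and $T\le N$. For every $\eta_1>0$ there is $c=c(r,\alpha,\eta_1)>0$ such that, for large $N$, every honest interval of level $1-\eta$ has, with probability at least $1-2\eta-\eta_1$, length at least*

(i) *$c\min(d,\sqrt N)/\sqrt{NT}$, if $F_{i,t}=\epsilon_{i,t}$;*

(ii) *$c\min\{1,d/\sqrt{NT}\}$, if $F_{i,t}=\lambda_t+\epsilon_{i,t}$ with $\lambda_t$ i.i.d. standard normal.*

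Part (i) matches Theorem 2 up to a constant for every fixed $\beta\ne0$. When $d\ge\sqrt N$, it matches for every $\beta$. For comparison, the Fisher information for $\beta$ in the model of part (i), given $A$ and $\mathbf Y_0$, has order $T\sum_i1/n_i\asymp NT/d$. This is the parametric benchmark of Section 1.2.

Part (ii) shows where the pessimism of Shalizi and Thomas (2011) is justified. It also shows that Theorem 3 is optimal up to logarithms when $\beta\ne0$ is fixed, $T\asymp N$, and $d$ and $k_0$ are polylogarithmic.

## 5 Conclusion

Valid inference on influence in a networked time series does not require a model for homophily. When the RGAM holds, the data can certify this influence against every exchangeable alternative, and we have found the optimal precision of that certificate.

Three matters remain open. When $d\ll\sqrt N$ and $\beta\to0$, our upper and lower bounds need not match. The dependence on $d$ and $T$ in Theorem 3 is probably not optimal. Finally, the constants in (2) are very conservative. We report no numerical study, and routine use would need a sharper calibration.

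## A Appendix

### A.1 Notations

The tests are scale invariant, so we take $\sigma=1$. The symbols $\lesssim$, $O_p$ and $o_p$ are uniform over the laws allowed, over $(a,b)\in\Theta$ and over $m$. Limits are as $N\to\infty$.

For a candidate $(a,b)$, define

$$q(z)=\frac{\beta z}{1-\alpha z},\qquad p(z)=\frac{bz}{1-az},\qquad u=q-p,\qquad \psi(z)=\frac{1-az}{1-\alpha z}.$$

On the closed unit disc, $|p|,|q|\le r$. The first two Taylor coefficients of $u$ are $u_1=\beta-b$ and $u_2=\alpha\beta-ab$. Put

$$\Delta=|u_1|+|u_2|\le3,\qquad \Gamma=\Delta(|\beta|+\Delta).$$

Since

$$u(z)=\frac{z\{u_1+(u_2-(\alpha+a)u_1)z\}}{(1-\alpha z)(1-az)},$$

we have $|u|\lesssim\Delta$ on the disc. Also $|q|\lesssim|\beta|$. Let $c_0=1$ and $c_n=uq^{n-1}$ for $n\ge1$. Then

$$|c_n\bar c_{n'}|\lesssim\Delta r^{n+n'}\ \text{ if }n+n'\ge1,\qquad |c_n\bar c_{n'}|\lesssim\Gamma r^{n+n'}\ \text{ if }n+n'\ge2.\tag{A.1}$$

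Let $w(z)=(1-z)^m(1+z)^{\ell-m}$. As $w(1)=0$, the filter removes $f$. When $k=0$, expanding $(1-az-bzW)(1-\alpha z-\beta zW)^{-1}$ in powers of $W$ gives

$$\mathbf X_t=\sum_{n\ge0}(w\psi c_n)(\mathsf L)\,W^n\boldsymbol\epsilon_t.\tag{A.2}$$

Let $v\asymp1$ be the mean of $|w\psi|^2$ on the unit circle. Let $\nu$ denote integration against the probability measure with density proportional to $|w\psi|^2$. With $W_{n,n'}=W^n(W^\top)^{n'}$,

$$\Sigma_X:=E(\mathbf X_t\mathbf X_t^\top\mid A)=v\sum_{n,n'\ge0}\nu(c_n\bar c_{n'})W_{n,n'}.\tag{A.3}$$

We use three functions on the circle:

$$\phi_0=\Big|\frac{1-p}{1-q}\Big|^2-1=\Big|\sum_nc_n\Big|^2-1,\qquad \phi_1=2\operatorname{Re}u,\qquad \phi_2=|u|^2+2\operatorname{Re}(uq).$$

Finally, let

$$D=\operatorname{diag}(n_i),\quad S=D^{-1/2}AD^{-1/2},\quad h_j=2n_j^I/d,\quad \bar h_j=n_j/d,\quad s=\sum_{i\in I}\bar h_i^2.$$

Replacing the weights $n_j^I$ by $h_j$ changes none of the tests, and we do so in the proofs of Theorems 2 and 3.

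### A.2 Proofs

**Proof of Proposition 1.** Break ties in length by independent uniform variables. Condition on the index, the value $V_*$ and the tie-breaker of the longest vector. The remaining $n_0=n-1\ge2$ vectors are then i.i.d., with squared lengths at most the constant $B=|V_*|^2$.

Let $\mu$, $\Sigma$ and $\Sigma_0$ be their mean, covariance and second-moment matrix. Put $\tau=n_0|\Sigma_0|$, $\xi_j=V_j-\mu$ and $y=(n_0-1)\mu+V_*$. With sums over the remaining vectors,

$$Q=\sum_{j\ne l}\langle\xi_j,\xi_l\rangle+2\sum_j\langle\xi_j,y\rangle+\frac{n_0}{n_0-1}(|y|^2-B).$$

The last term is at least $|y|^2-2B$. The first two terms are centred and uncorrelated. Since $0\preceq\Sigma\preceq\Sigma_0$, their total variance is at most $2\tau^2+4\tau|y|^2$. The case $\tau=0$ is trivial. Otherwise, for $x\ge1$, Chebyshev's inequality gives

$$P(Q<-2B-x\tau)\le\frac{2\tau^2+4\tau|y|^2}{(x\tau+|y|^2)^2}\le\frac2{x^2}+\frac1x\le\frac3x.\tag{A.4}$$

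Next we bound $\tau$ by observable quantities. Let $Z_0^2\le Z^2$ be the sum of $\langle V_j,V_l\rangle^2$ over the remaining ordered pairs. This kernel has mean $|\Sigma_0|^2$ and is at most $B^2$. Its conditional mean given $V_j$ is at most $B|\Sigma_0|$. The variance formula for U-statistics therefore gives

$$EZ_0^2\ge\tau^2/2,\qquad \operatorname{Var}(Z_0^2)\le2B^2\tau^2+4B\tau^3.$$

If $\tau>x'B$ with $x'\ge1$, then $P(Z_0^2<\tau^2/4)\le96/x'$. Thus $\tau\le2Z+x'B$ with probability at least $1-96/x'$. Combine this with (A.4), taking $x=6/\eta$ and $x'=192/\eta$. $\square$

**Proof of Theorem 1.** At $(a,b)=(\alpha,\beta)$ we have $\mathbf R_t=\mathbf F_t$. Condition on the split, on $\Omega$, on the traits and paths $F_{i,\cdot}$ of the nodes in $I$, and on the edges within $I$. Then $\Pi$ and both versions of $\Psi$ are fixed.

The collections $(F_{j,\cdot},(A_{ij})_{i\in I})$ are conditionally i.i.d. over $j\in J$. In each family, $V_j$ is a fixed function of the $j$th collection. Proposition 1 and a union bound over the $3\ell$ tests show that $(\alpha,\beta)$ is retained with probability at least $1-\eta$. $\square$

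**Proof of Theorem 2.** We work on the event of Lemma A.2. By that lemma, (A.1) and (A.3), every entry of $\Sigma_X-vI_N$ is $O(\Delta/d)$.

*Step I: the aggregate test.* Let $y_j=h_j1\{j\in J\}$. Then

$$(y^\top W)_l=\sum_{j\in J}h_jA_{jl}/n_j=(\tfrac12+o(1))\bar h_l.$$

We have $\bar h^\top W=\bar h^\top$, and $W$ has nonnegative entries. Hence $y^\top W^n=(\frac12+o(1))\bar h^\top$ entrywise, uniformly in $n\ge1$. It follows that

$$y^\top W_{n,n'}y=(\tfrac12+o(1))s\qquad\text{whenever }n+n'\ge1.$$

The diagonal terms contribute $O(N/d)$ to this quadratic form. The term $n=n'=0$ is diagonal and does not enter $Q$. By (A.1), (A.3) and Lemma A.3,

$$Q=T'v\{\tfrac s2\nu(\phi_0)+o(N\Delta)\}+O_p(N\sqrt T).$$

Lemma A.3 also gives $Z+B\le O_p(N\sqrt T)+O(NT\Delta/d)$. By Lemma A.1, $\nu(\phi_0)\le-\Delta/12$ for some $m$. Thus there is $C_1$ such that, with probability at least $1-\eta_1/2$, every candidate with $\Delta>C_1T^{-1/2}$ is rejected.

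*Step II: the neighbourhood test.* We show that, for a large constant $C_2$ and with probability at least $1-\eta_1/2$, this test rejects every candidate satisfying

$$\Gamma\ge C_2\varrho\qquad\text{and}\qquad|\beta|+\Delta\ge C_2d^2/N.\tag{A.5}$$

Since $|\beta|+\Delta\le4$, we may assume $d^2/N\le4/C_2\le1$.

Let $H_{jl}=h_jh_l\sum_{i\in I}A_{ij}A_{il}$ for distinct $j,l\in J$, and $H_{jl}=0$ otherwise. Define

$$Q_0=\sum_{j,l}H_{jl}\langle X_j,X_l\rangle,\qquad U=\sum_{j\in J}\langle V_j^0,\Psi\rangle,\qquad G=\sum_{j\in J}\frac{\langle V_j^0,\Psi\rangle^2}{|\Psi|^2}.$$

The projection gives

$$Q=Q_0-\frac{U^2}{|\Psi|^2}+G,\qquad Z\le\Big(\sum_{j,l}H_{jl}^2\langle X_j,X_l\rangle^2\Big)^{1/2}+G,\qquad B\lesssim d\max_j|X_j|^2.\tag{A.6}$$

To find the mean of $Q_0$, we evaluate $\langle H,W_{n,n'}\rangle$ according to the value of $n+n'$. For $n+n'=0$ it vanishes. For $n+n'=1$ it is $O(\operatorname{tr}A^3/d)=O_p(d^2)$.

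For $n+n'=2$, it is a sum over pairs of two-step paths from $j$ to $l$. Pairs with different middle nodes form four-cycles and contribute $O_p(d^2)$. Pairs with the same middle node contribute

$$\sum_{i\in I}\sum_{j\ne l\in J}\frac{A_{ij}A_{il}h_jh_l}{n_jn_l}=\frac{1+o(1)}{d^2}\sum_{i\in I}(n_i^J)^2=(\tfrac14+o(1))s$$

for $W_{1,1}$. For $W_{2,0}$ and $W_{0,2}$ they contribute

$$\sum_{i\in I}\sum_{j\ne l\in J}\frac{A_{ij}A_{il}h_jh_l}{n_jn_i}=\frac{1+o(1)}{2d}\sum_{l\in J}n_l^Ih_l=(\tfrac14+o(1))s.$$

For $n+n'\ge3$, we use the entrywise bounds $H\lesssim d^2S^2$ and $W_{n,n'}\lesssim S^{n+n'}$. Since $\|S\|\le1$, the Cauchy–Schwarz inequality gives

$$0\le\langle H,W_{n,n'}\rangle\lesssim d^2\operatorname{tr}S^{n+n'+2}\le d^2(\operatorname{tr}S^4\operatorname{tr}S^6)^{1/2}=N\,O_p(d^{-1/2}+d/\sqrt N).$$

Moreover, $|H|^2\lesssim\operatorname{tr}A^4=O_p(Nd^2)$. Summing with (A.1) and applying Lemma A.3,

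$$Q_0=\tfrac14T'vs\,\nu(\phi_2)+NT\big[O_p(\Delta d^2/N)+\Gamma\{o_p(1)+O_p(d/\sqrt N)\}+O_p(\varrho)\big].\tag{A.7}$$

Next, $U=\sum_{i\in I,j\in J}h_ih_jA_{ij}\langle X_i,X_j\rangle$. Over this range of indices, both $\sum h_ih_jA_{ij}/n_i$ and $\sum h_ih_jA_{ij}/n_j$ equal $(\frac12+o(1))s$. For $n+n'\ge2$,

$$\langle A,W_{n,n'}\rangle\lesssim d(\operatorname{tr}S^3+\operatorname{tr}S^4)=o_p(N).$$

Lemma A.3 therefore yields

$$U=T'v\{\tfrac s2\nu(\phi_1)+o_p(N\Delta)\}+O_p(\sqrt{NTd}),\qquad |\Psi|^2=T'vs(1+o_p(1)).$$

Consequently,

$$U^2/|\Psi|^2\ge\tfrac14T'vs\,\nu(\phi_1)^2-NT\{o_p(\Gamma)+O_p(\varrho)\}.\tag{A.8}$$

It remains to bound $G$, $Z$ and $B$. Each $\langle V_j^0,\Psi\rangle$ has conditional mean $O(T\Delta)$. By Lemma A.3, its largest deviation from that mean over $\Theta$ has second moment $O(Td)$. Thus $G=O_p(T\Delta^2+d)$. By (A.6), Lemma A.3 and $T\le N$,

$$Z+B\le O_p(d\sqrt{NT}+T\sqrt N\Delta)+G.$$

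Since $2T\sqrt N\Delta\le NT\Delta^2/d+Td$, we obtain

$$G+Z+B\le NT\{o_p(\Gamma)+O_p(\varrho)\}.\tag{A.9}$$

By Lemma A.1, $\nu(\phi_2)-\nu(\phi_1)^2\le-\Gamma/16$ for some $m$. For that $m$, the main term of $Q$ is at most a negative constant times $NT\Gamma$. Under (A.5), with $C_2$ and $N$ large, it dominates all the errors in (A.7)–(A.9). The test therefore rejects.

*Step III: combining the tests.* Put $\varrho_*=\varrho/(|\beta|+\sqrt\varrho)$, and let $c_1>0$ be a small constant. If $\varrho_*\ge c_1T^{-1/2}$, Step I proves the theorem, because $|b-\beta|\le\Delta$.

Otherwise $d/\sqrt N<c_1(|\beta|+\sqrt\varrho)$. Suppose that $\Delta>C_3\varrho_*$ with $C_3\ge2$. Considering the cases $|\beta|\ge\sqrt\varrho$ and $|\beta|<\sqrt\varrho$ separately gives

$$\Gamma\ge C_3\varrho/2,\qquad |\beta|+\Delta\ge(|\beta|+\sqrt\varrho)/2.\tag{A.10}$$

Hence $d/\sqrt N\le2c_1(|\beta|+\Delta)\le8c_1$, and so $d^2/N\le16c_1^2(|\beta|+\Delta)$. For small $c_1$ and large $C_3$, condition (A.5) holds and the candidate is rejected. $\square$

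**Proof of Theorem 3.** The claim is trivial if $\varrho_1>1$, so assume $\varrho_1\le1$. Write the filtered residual matrix as $X+\Xi$, where $X$ is now the noise part (A.2) and $\Xi$ comes from the factors. We show that deflation nearly restores the Gram matrix of $X$.

*Step I: the two parts.* Latała (2005) shows that an $N\times T'$ matrix of independent centred entries with bounded fourth moments has expected operator norm $O(\sqrt N+\sqrt{T'})$. The moving-average representation in the proof of Lemma A.3 then gives $\|X\|=O_p(\sqrt N)$.

The matrix $\Xi$ has the expansion (A.2), with the factor terms in place of $\boldsymbol\epsilon_t$. Its $n$th term has rank at most $k$. The filter $w\psi c_n$ is affine in $(a,b)$, and its coefficients have absolute sum $O(r^n)$. As $W$ is stochastic, the largest row norm of the $n$th term, maximised over $\Theta$, has expectation $O(r^n\sqrt T)$.

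Hence all rows of $\Xi$ have norm $O_p(\sqrt T)$. Truncating after $n=\lceil\log N/\log(1/r)\rceil$ gives

$$\Xi=\Xi_1+\Xi_2,\qquad \operatorname{rank}\Xi_1\le k_0,\qquad |\Xi_2|=O_p(1).$$

*Step II: deflation.* Let a subscript $I$ select the rows in $I$. By Weyl's inequality, $\|(X+\Xi)_I\Pi\|\le\|X\|+\|\Xi_2\|$. Thus $\|\Xi_I\Pi\|=O_p(\sqrt N)$.

To transfer this bound to $J$, write $\Xi=\Xi^{(0)}-a\Xi^{(1)}-b\Xi^{(2)}$. Stack the $i$th rows of the three matrices into $\zeta_i\in\mathbb R^{3T'}$. Put

$$\theta=24\log N\cdot(1+\max_i|\zeta_i|^2)=O_p(T\log N),\qquad \Sigma_\zeta=\sum_i\zeta_i\zeta_i^\top+\theta I_{3T'}.$$

For independent signs $e_i$ and fixed symmetric $n\times n$ matrices $P_i$, Tropp (2012, Theorem 4.1) gives

$$P\Big(\Big\|\sum_ie_iP_i\Big\|\ge x\Big)\le2n\exp\Big\{-\frac{x^2}{2\|\sum_iP_i^2\|}\Big\}.$$

Apply this to the signs of the split, with $x=1/2$ and $P_i=\Sigma_\zeta^{-1/2}\zeta_i\zeta_i^\top\Sigma_\zeta^{-1/2}$. Here $\|\sum P_i^2\|\le1/(24\log N)$. With probability tending to one,

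$$\sum_{j\in J}\zeta_j\zeta_j^\top\preceq3\sum_{i\in I}\zeta_i\zeta_i^\top+\theta I_{3T'}.$$

Therefore $\|\Xi\Pi\|=O_p(\sqrt{N\log N})$, uniformly in $(a,b)$. The decomposition of $\Xi$ then gives $\|\Xi\Pi\|_*=O_p(k_0\sqrt{N\log N})$. The Gram matrix of $(X+\Xi)\Pi$ differs from $XX^\top$ by

$$\mathcal E=-X(I_{T'}-\Pi)X^\top+\Xi\Pi X^\top+X\Pi\Xi^\top+\Xi\Pi\Xi^\top,$$

and so $\|\mathcal E\|_*=O_p(k_0N\log N)=O_p(NT\varrho_1/d^2)$.

*Step III: the test.* Every quantity in (A.6) depends on the series only through their Gram matrix. Adding $\mathcal E$ has the following effects.

- $Q_0$ changes by at most $\|H\|\|\mathcal E\|_*\lesssim d^2\|\mathcal E\|_*$.
- $U$, the square root in (A.6) and the bound for $B$ change by $O(d\|\mathcal E\|_*)$.
- $|\Psi|^2$ changes by $O(\|\mathcal E\|_*)=o_p(NT)$.
- The numerator of $G$ is at most twice its former value plus $O(d|\mathcal E|^2)$.

Since $\varrho\le\varrho_1$, the bounds (A.7)–(A.9) hold for the deflated test with $\varrho_1$ in place of $\varrho$. That test thus rejects whenever $\Gamma\ge C_2\varrho_1$ and $|\beta|+\Delta\ge C_2d^2/N$, for a large constant $C_2$.

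Both conditions follow from $\Gamma\ge3C_2\varrho_1$, because $\Delta\le3$ and $\varrho_1\ge d^2/N$. The first inequality in (A.10), applied to $\varrho_1$, completes the proof. $\square$

**Proof of Theorem 4.** Let $\delta$ be the claimed lower bound. In both cases,

$$\delta\le c\min\{1,d/\sqrt{NT}\}.$$

For $c\le r-|\alpha|$, one of the points $(\alpha,\beta\pm\delta)$ lies in $\Theta$. We treat $(a,b)=(\alpha,\beta-\delta)$; for the other sign, replace $K$ below by $-K$.

Let $R$ be the $N\times T$ matrix of residuals at $(a,b)$, and let $P$ be the true law of $(A,R)$. We construct a law $P_2$ satisfying parts (i) and (ii) of Assumption 3.1, with $F=R$, such that

$$\mathrm{TV}(P,P_2)\le O(c)+o(1).$$

This suffices. Draw $\mathbf Y_0$ from its true conditional law given $(A,R)$, and run (1) with parameters $(a,b)$. The result is an admissible law with influence $b$, within the same distance of the true law of the data. An honest interval then contains both $\beta$ and $b$ with true probability at least $1-2\eta-\mathrm{TV}(P,P_2)$.

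*Step I: a Gaussian approximation.* Put $\tilde A=A-EA$ and $\kappa=\delta/d$. Let $K$ be the $T\times T$ matrix with zero diagonal and $K_{tt'}=\alpha^{|t-t'|-1}$ otherwise, so that $\|K\|\lesssim1$. Counting closed walks gives

$$E\operatorname{tr}\tilde A^3=0,\qquad E\operatorname{tr}\tilde A^4\lesssim Nd^2.$$

Let $\mathcal A$ be the event that all degrees lie in $[d/2,2d]$. For large $N$, $P(\mathcal A^c)\le N^{-10}$. On $\mathcal A$ we have $\|\tilde A\|\le3d$, so $\|\kappa\tilde A\otimes K\|\le1/2$ for small $c$.

Consider case (i) first. Under $P_1$, let $A$ have its true law. Given $A$, let $R$ be centred Gaussian with covariance

$$\Sigma_1=I_{NT}+\kappa\tilde A\otimes K$$

on $\mathcal A$, and with covariance $I_{NT}$ otherwise.

Under $P$, the conditional covariance of $R$ is $\sum_{n,n'}W_{n,n'}\otimes\mathcal T(c_n\bar c_{n'})$. Here $\mathcal T(\phi)$ is the $T\times T$ Toeplitz matrix with symbol $\phi$, which satisfies $\|\mathcal T(\phi)\|\le\sup|\phi|$. Since $\mathcal T(u)+\mathcal T(\bar u)=\delta K$, the two covariances differ on $\mathcal A$ by

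$$\mathcal D=(W-\tilde A/d)\otimes\mathcal T(u)+(W-\tilde A/d)^\top\otimes\mathcal T(\bar u)+\sum_{n+n'\ge2}W_{n,n'}\otimes\mathcal T(c_n\bar c_{n'}).$$

By (A.1), $\|\mathcal D\|\lesssim\delta$.

Let $\Pi_0=I_N-\mathbf 1\mathbf 1^\top/N$, acting on the node index, and put

$$W_c=\Pi_0W\Pi_0=\Pi_0D^{-1}(\tilde A-\rho I_N)\Pi_0.$$

Because $W\mathbf 1=\mathbf 1$, we have $W_c^n=\Pi_0W^n$ for $n\ge1$, and these powers have bounded norm. For $n+n'\ge2$, Hölder's inequality for Schatten norms gives

$$|\Pi_0W_{n,n'}\Pi_0|^2\lesssim\operatorname{tr}\{(W_c^\top W_c)^2\}\lesssim d^{-4}(\operatorname{tr}\tilde A^4+N).$$

Similarly,

$$|\Pi_0(W-\tilde A/d)\Pi_0|^2\lesssim d^{-3}\sum_i(n_i-d)^2+N/d^2.$$

Both bounds have expectation $O(N/d^2)$. The matrix $\mathcal D-\Pi_0\mathcal D\Pi_0$ has rank at most $2T$. Therefore

$$E1_{\mathcal A}|\Pi_0\mathcal D\Pi_0|^2\lesssim\delta^2NT/d^2\le c^2,\qquad 1_{\mathcal A}|\mathcal D-\Pi_0\mathcal D\Pi_0|^2\lesssim\delta^2T.\tag{A.11}$$

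Centred Gaussian laws with positive definite covariances $\Sigma$ and $\Sigma+\mathcal D$ are within total variation $\frac32|\Sigma^{-1/2}\mathcal D\Sigma^{-1/2}|$ (Devroye et al., 2018, Theorem 1.1). In case (i), $\delta^2T\le c^2$, so (A.11) gives $\mathrm{TV}(P,P_1)\le O(c)+o(1)$.

In case (ii), on $\mathcal A$ each row of $R$ also contains the common series

$$\tilde\lambda=\{(1-p)/(1-q)\}(\mathsf L)\lambda.$$

Its spectral density is bounded below. Add an independent series with this law to every row under $P_1$ as well. Then $\mathcal D$ is unchanged, and the covariance under $P_1$ is at least a constant times $(\Pi_0+\mathbf 1\mathbf 1^\top)\otimes I_T$. The second term of (A.11) thus enters the squared Gaussian bound with an extra factor $O(1/N)$. As $\delta^2T/N\le c^2$, the same conclusion holds.

*Step II: imitation by homophily.* Under $P_2$, let the rows $R_i$ be i.i.d. $N(0,I_T)$, and take $C_i=R_i$. Define

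$$x_{ij}=\kappa R_i^\top KR_j,\qquad \bar x_{ij}=x_{ij}1\{|x_{ij}|\le1/2\}.$$

Draw the edges independently with probabilities $\rho+\rho(1-\rho)\bar x_{ij}$. This is a symmetric graphon with values in $[0,1]$. In case (ii), add $\tilde\lambda$ to every row afterwards and take $\Omega=\tilde\lambda$. That operation cannot increase the distance to $P_1$, so we omit it from the calculation.

Let $\mathrm{KL}_A$ be the Kullback–Leibler divergence of $P_1(R\mid A)$ from $N(0,I_{NT})$. Then

$$\mathrm{KL}(P_1\|P_2)=E_{P_1}\Big\{\mathrm{KL}_A-\sum_{i<j}\log(1+\tilde A_{ij}\bar x_{ij})\Big\}.\tag{A.12}$$

The event $\mathcal A^c$ contributes $o(1)$. On $\mathcal A$, $\mathrm{KL}_A$ is half the sum of $x-\log(1+x)$ over the eigenvalues $x$ of $\kappa\tilde A\otimes K$. With $\tau=\operatorname{tr}K^2$, this gives

$$\mathrm{KL}_A\le\frac{\kappa^2\tau}2\sum_{i<j}\tilde A_{ij}^2-\frac{\kappa^3}6\operatorname{tr}\tilde A^3\operatorname{tr}K^3+O(\kappa^4T\operatorname{tr}\tilde A^4).\tag{A.13}$$

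Let $\theta_1,\dots,\theta_T$ be the eigenvalues of $K$. Given $A\in\mathcal A$, the variable $x_{ij}$ has the law of $\kappa\sum_t\theta_t\xi_t\xi_t'$. Here the pairs $(\xi_t,\xi_t')$ are independent standard bivariate normal, with correlations $\kappa\tilde A_{ij}\theta_t$.

At correlation $\varsigma$, the first three cumulants of $\xi\xi'$ are $\varsigma$, $1+\varsigma^2$ and $6\varsigma+2\varsigma^3$, and the fourth is bounded. Since $\kappa^2T\le1$, the conditional moments satisfy

$$Ex_{ij}=\kappa^2\tau\tilde A_{ij},\qquad Ex_{ij}^2=\kappa^2\tau+O(\kappa^4T^2),\qquad |Ex_{ij}^3|+Ex_{ij}^4=O(\kappa^4T^2).$$

For $|e|\le1$, every real $x$ and $\bar x=x1\{|x|\le1/2\}$,

$$\log(1+e\bar x)\ge ex-\tfrac12(ex)^2+\tfrac13(ex)^3-O(|e|x^4).$$

This is Taylor's formula when $|x|\le1/2$. When $|x|>1/2$, the last term dominates the others. Hence

$$E\{\log(1+\tilde A_{ij}\bar x_{ij})\mid A\}\ge\tfrac12\kappa^2\tau\tilde A_{ij}^2-O(|\tilde A_{ij}|\kappa^4T^2).$$

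After summing over $i<j$, the quadratic term cancels the one in (A.13) exactly. The cubic term in (A.13) has mean zero, so its expectation over $\mathcal A$ is $o(1)$. Since $E|\tilde A_{ij}|\le2\rho$, (A.12) gives

$$\mathrm{KL}(P_1\|P_2)\lesssim\frac{\delta^4NT}{d^2}+\frac{\delta^4NT^2}{d^3}+o(1)\le c^4+c^4\frac dN+o(1).$$

Pinsker's inequality and Step I give $\mathrm{TV}(P,P_2)\le O(c)+o(1)$. This is below $\eta_1$ for small $c$ and large $N$. $\square$

### A.3 Auxiliary Lemmas

**Lemma A.1.** *There is $\ell_0=\ell_0(r)$ such that, for $\ell\ge\ell_0$ and all $(\alpha,\beta),(a,b)\in\Theta$:*

(i) *some $m$ satisfies $\nu(\phi_0)\le-\Delta/12$;*

(ii) *some $m$ satisfies $\nu(\phi_2)-\nu(\phi_1)^2\le-\Gamma/16$.*

*Proof.* We use Carathéodory's coefficient bound. Let $\chi=\sum_{n\ge1}\chi_nz^n$ be analytic on the closed disc, and let $-\mu$ be the minimum of $\operatorname{Re}\chi$ on the circle. Then $\operatorname{Re}\chi+\mu$ is nonnegative with mean $\mu$. Its Fourier coefficients are therefore at most $\mu$ in modulus, which gives $|\chi_n|\le2\mu$.

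First take $\chi=\log(1-p)-\log(1-q)$. Its first coefficients are $\chi_1=u_1$ and $\chi_2=u_2+u_1(\beta+b)/2$. Hence $\Delta\le6\mu$, and

$$\min\phi_0=e^{-2\mu}-1\le e^{-\Delta/3}-1\le-\Delta/6.$$

Next, direct expansion gives

$$\phi_2-\phi_1^2=\operatorname{Re}(q^2-p^2)-2(\operatorname{Re}u)^2.$$

Its mean on the circle is $-\sum_nu_n^2\le-\Delta^2/2$. For $\chi=q^2-p^2=2uq-u^2$, we have

$$\chi_2=2\beta u_1-u_1^2,\qquad \chi_3=2\beta(u_2+\alpha u_1)-2u_1u_2.$$

Thus $4\mu\ge|\chi_2|+|\chi_3|\ge|\beta|\Delta-\Delta^2$. The minimum of $\phi_2-\phi_1^2$ is therefore at most both $-\Delta^2/2$ and $-(|\beta|\Delta-\Delta^2)/4$. Averaging these bounds shows that it is at most $-\Gamma/8$.

It remains to concentrate $\nu$ near a minimiser. Put $z=e^{\mathrm i\omega}$ and $x=\sin^2(\omega/2)$. The functions $\phi_0,\phi_1,\phi_2$ are even in $\omega$. They extend analytically to an annulus depending only on $r$, where they are $O(\Delta)$, $O(\Delta)$ and $O(\Gamma)$ respectively. Their cosine coefficients thus decay geometrically. Since $\cos n\omega$ has Lipschitz constant $2n^2$ in $x$, the three functions have Lipschitz constants of those same orders in $x$.

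Under the density proportional to $|w|^2$, the variable $x$ is $\mathrm{Beta}(m+\frac12,\ell-m+\frac12)$. Its mean is $(m+\frac12)/(\ell+1)$ and its variance is at most $1/(4\ell)$. The factor $|\psi|^2$ is bounded above and below in terms of $r$. So for any $x_0\in[0,1]$, some $m$ has $\nu(|x-x_0|)=O(\ell^{-1/2})$.

Take $x_0$ at each of the two minimisers in turn. The resulting errors are $O(\Delta\ell^{-1/2})$ in (i) and $O(\Gamma\ell^{-1/2})$ in (ii), with constants depending only on $r$. Choosing $\ell_0$ large proves the lemma. $\square$

**Lemma A.2.** *Under Assumption 3.2, the following hold with probability tending to one.*

(i) *Uniformly in $j$, $n_j\asymp d$, and both $n_j^I$ and $n_j^J$ equal $(\frac12+o(1))n_j$.*

(ii) *$\sum_{j\in J}\bar h_j^2=(1+o(1))s$ and $s\asymp N$.*

(iii) *$\sup_n\|W^n\|\lesssim1$. Uniformly for $n+n'\ge1$, the entries of $W_{n,n'}$ are $O(1/d)$, and $W_{n,n'}\lesssim S^{n+n'}$ entrywise.*

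*Moreover, the numbers of triangles and four-cycles are $O_p(d^3)$ and $O_p(d^4)$, and*

$$\operatorname{tr}A^4=O_p(Nd^2+d^4),\qquad \operatorname{tr}A^6=O_p(Nd^3+d^6).$$

*Proof.* Put $\bar g(x)=Eg(x,C_1)$. Both groups have size $(\frac12+o_p(1))N$. Given the split and $C_j$, the counts $n_j^I$ and $n_j^J$ are binomial with success probability $\rho\bar g(C_j)$. Since $d\ge\log^2N$, Chernoff's bound and a union bound show that both equal $(\frac12+o(1))d\bar g(C_j)$ for all $j$. This proves (i). Chebyshev's inequality for the sums of $\bar g(C_j)^2$ then gives (ii).

For (iii), use $W^n=D^{-1/2}S^nD^{1/2}$ and $\|S\|\le1$. The bound on the entries holds because $W$ is stochastic with entries $O(1/d)$.

A connected graph with $v_0$ vertices and $e_0$ edges has at most $N^{v_0-e_0}d^{e_0}$ expected copies. A closed walk of length $2n$ that spans a tree has $e_0\le n$, and any other closed walk has $v_0\le e_0$. Markov's inequality gives the remaining bounds. $\square$

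**Lemma A.3.** *Let $X$ be given by (A.2). Condition on the network and the split, within the event of Lemma A.2. For any matrix $H$ determined by them,*

$$E\sup_{(a,b)\in\Theta}\Big|\sum_{j,l}H_{jl}\langle X_j,X_l\rangle-T'\langle H,\Sigma_X\rangle\Big|^2\lesssim T|H|^2.$$

*Consequently $\max_j|X_j|^2=O_p(T+\sqrt{NT})$. If $H$ has zero diagonal, then*

$$\Big(\sum_{j,l}H_{jl}^2\langle X_j,X_l\rangle^2\Big)^{1/2}\le|H|\{O_p(\sqrt T)+O(T\Delta/d)\}.$$

*Proof.* We have $\mathbf X_t=\mathbf X_t^{(0)}-a\mathbf X_t^{(1)}-b\mathbf X_t^{(2)}$, where the three processes do not depend on $(a,b)$. Lemma A.2(iii) gives $\|(\alpha I_N+\beta W)^n\|\lesssim r^n$. Each process is therefore a moving average $\sum_n\Phi_n\boldsymbol\epsilon_{t-n}$ with $\sum_n\|\Phi_n\|\lesssim1$.

It suffices to treat the bilinear form in any two of these processes, which equals

$$\sum_{n,n'}\sum_t\boldsymbol\epsilon_{t-n}^\top\Phi_n^\top H\Phi'_{n'}\boldsymbol\epsilon_{t-n'}.$$

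For fixed $n$ and $n'$, the summands are uncorrelated over $t$. By the fourth-moment bound, each has variance $O(\|\Phi_n\|^2\|\Phi'_{n'}\|^2|H|^2)$. Minkowski's inequality proves the first claim.

Now apply that claim to matrices with a single nonzero entry. The largest deviation of each $\langle X_j,X_l\rangle$ from its mean has second moment $O(T)$. The means are $O(T)$ for $j=l$ and $O(T\Delta/d)$ for $j\ne l$. Summing the squared deviations over the diagonal, or with weights $H_{jl}^2$, and applying Markov's inequality gives the other two claims. $\square$
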